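# BLIND SPOTS IN DEEP LEARNING – WHEN INTERVAL WEIGHTS CANNOT BEAT CONSTANT ERROR BARS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Gazdag, Antun and Hansen showed that optimal interval neural networks for linear inverse problems cannot always be computed from inexact input. They optimise over pairs of networks that enclose a pre-trained network $\Phi$. The underlying method of Oala et al. is more restrictive, since it only replaces each parameter of $\Phi$ by an interval. For that method we prove a barrier that persists with exact input and unlimited computation. We consider Gaussian measurements with a positive mean in high dimension $m$, and ReLU networks of fixed depth and of width between $m$ and $\exp(m^\gamma)$, where $\gamma>0$ depends on the depth. The hidden pre-activations must stay close to their values at random initialisation, while the output layer is arbitrary. Fix a direction $u$ with small entries. With high probability, the error bars produced by *every* choice of interval weights are asymptotically independent of the component of the measurement along $u$. This yields inverse problems where $\Phi$ is optimal and the best error bars are single ReLU neurons, yet interval weights do asymptotically no better than constant error bars. The width restriction cannot be dropped, and adding one inactive neuron per layer can remove the barrier.

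## 1. INTRODUCTION

An interval neural network (NN) attaches error bars to a pre-trained network $\Phi$. In the construction of Oala et al. [14], every parameter of $\Phi$ is enlarged to an interval, and the input is propagated by interval arithmetic. The endpoints are trained so that the output intervals are short and contain the ground truth.

Gazdag, Antun and Hansen [8] exhibit classes of training sets on which no algorithm computes optimal interval NNs, even with probability greater than $1/2$. They identify two ways of failing: reporting certainty where the reconstruction is ambiguous, and reporting uncertainty where it is not. Their obstruction is that an algorithm with inexact input cannot decide whether two measurements coincide. They also replace the constraints on the parameters by the weaker condition $\underline\phi\le\Phi\le\overline\phi$, and assume that the networks are expressive enough for good solutions to exist [8, Assumption 2.1 and Remark 2.2]. This raises the following question.

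> *For the original interval weights, how much of the barrier survives when the input is exact, the measurements are typical and the computing power is unlimited?*

We show that it can survive in the strongest possible form. Our setting is that of high-dimensional Gaussian measurements with a positive mean, and ReLU networks of fixed depth and subexponential width whose hidden layers remain close to their random initialisation (see §3.1).

*In this setting there are inverse problems for which $\Phi$ is optimal and simple, stable, optimal error bars exist, but no choice of interval weights comes close to them. Up to errors that vanish with the dimension:*

1. No interval weights achieve a smaller expected loss than constant error bars.
2. The rates of the two failures above add up to at least one, as they do for a procedure that ignores the measurement.

Both bounds are attained by widening only the output biases, so only their error terms can be improved. The intervals may be placed in all layers, and their endpoints may be arbitrarily large.

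The reason is that interval arithmetic never subtracts one uncertainty from another. An error bar is therefore a monotone function of the input and the hidden pre-activations. A move along $u$ changes each of these quantities only slightly, so an error bar can detect it only through a sharp threshold. Our main technical result, Theorem 5.4, excludes sharp thresholds whenever the neurons can be moved one at a time. That theorem is deterministic.

**1.1. Notation.** We write $\sigma(t)=\max\{t,0\}$, applied entrywise to vectors, and $\Theta(t)=t/(1+t)$. A network with $L\ge1$ hidden layers is a map $\Phi:\mathbb R^m\to\mathbb R^N$ given by
$$z^{(1)}=W^{(1)}y+b^{(1)},\qquad z^{(k)}=W^{(k)}\sigma(z^{(k-1)})+b^{(k)},\qquad \Phi(y)=Sy+W^{(L+1)}\sigma(z^{(L)})+b^{(L+1)}.$$
The skip connection $S$ may be zero. Let $V_k$ be the set of neurons in hidden layer $k$, and let $V=V_1\cup\dots\cup V_L$. The vector of hidden pre-activations is $z(y)\in\mathbb R^V$, and the *state* of the network is
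$$Z(y)=(y,z(y))\in\mathbb R^m\times\mathbb R^V.$$
The coordinate vector of a neuron $v$ is denoted by $e_v$.

## 2. INVERSE PROBLEMS AND INTERVAL WEIGHTS

**2.1. Linear inverse problems.** Let $A\in\mathbb R^{m\times N}$ have rank $m<N$. A signal $X$ is drawn from a distribution on a model class $\mathcal U\subset\mathbb R^N$, and must be recovered from the noiseless measurement $Y=AX$. For $\beta>0$, the expected value of the loss used in [8, 14] is
$$\mathcal R(\underline\phi,\overline\phi)=\mathbb E\Big[\|\sigma(X-\overline\phi(Y))\|_2^2+\|\sigma(\underline\phi(Y)-X)\|_2^2+\beta\|\overline\phi(Y)-\underline\phi(Y)\|_1\Big].\tag{2.1}$$
We write $\mathcal R=\sum_i\mathcal R_i$, where $\mathcal R_i$ is the contribution of pixel $i$.

**2.2. Interval extensions of a network.** The following is the construction of [14].

**Definition 2.1.** An *interval extension* of $\Phi$ assigns to each parameter of $\Phi$ a compact interval containing it. Evaluating the network at $y$ in interval arithmetic gives a box $[\underline\phi(y),\overline\phi(y)]$ containing $\Phi(y)$. The non-negative functions
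$$f_i^+=\overline\phi_i-\Phi_i,\qquad f_i^-=\Phi_i-\underline\phi_i,\qquad i=1,\dots,N,$$
are the *error bars* of the extension.

**Remark 2.2.** All constant error bars are obtained by widening $b^{(L+1)}$. We denote the smallest value of $\mathcal R_i$ over constant error bars by $\mathcal R_i^{\rm const}$.

## 3. MAIN THEOREMS

**3.1. Preliminaries.** Fix $L\ge1$, and set
$$\gamma=2^{-(L+6)},\qquad P=m^{\gamma},\qquad y_*=3\sqrt{\log m}\,(1,\dots,1).$$
The measurement $Y$ has law $\mu=\mathcal N(y_*,I_m)$. The mean makes all its entries positive with high probability, as is natural in tomography and deblurring.

All hidden layers have width $n$ and are initialised as in [10]. That is, the biases are zero and the weights are independent centred Gaussians, of variance $2/m$ in the first layer and $2/n$ in the others. Let $z^{\rm init}$ be the resulting pre-activations. A network of this architecture is *admissible* if
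$$\|z(y)-z^{\rm init}(y)\|_\infty\le m^{-1/3}\quad\text{whenever }\|y-y_*\|_2\le3\sqrt m.\tag{3.1}$$
Nothing is required of $S$, $W^{(L+1)}$ or $b^{(L+1)}$. Thus every way of training the output layer is covered. The tolerance in (3.1) is meant to model lazy training [4] of the other layers.

**3.2. The lower bounds.**

**Theorem 3.1** (Error bars are blind). *Let $m\ge m_0(L)$ and $m\le n\le e^P$. Fix a unit vector $u\in\mathbb R^m$ with $\|u\|_\infty\le m^{-1/3}$. With probability at least $1-e^{-P}$ over the initialisation, the following holds. For every admissible $\Phi$, every error bar $f$ of every interval extension of $\Phi$, and every scale $s>0$,*
$$\mathbb E_Y\sup_{|t|\le P}\Big|\Theta\Big(\frac{f(Y+tu)}{s}\Big)-\Theta\Big(\frac{f(Y)}{s}\Big)\Big|\le\frac4P.\tag{3.2}$$

The condition on $u$ holds for most unit vectors, and also for the mean brightness direction $m^{-1/2}(1,\dots,1)$. The network and the intervals may be chosen with full knowledge of $u$.

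We now construct the inverse problem. Let $\Phi$ be admissible with $A\Phi(y)=y$ for all $y$. This identity holds for every null space network [15], meaning that $S=A^\dagger$ and that the output layer takes values in $\ker A$. Choose $\nu\in\ker A$ with $\|\nu\|_\infty=1$, and let
$$T=\langle u,Y-y_*\rangle,\qquad X=\Phi(Y)+\varepsilon\,\sigma(T)\,\nu,\tag{3.3}$$
where $\varepsilon$ is an independent uniform sign. Then $AX=Y$. The measurement determines the signal when $T\le0$ and leaves two candidates when $T>0$. Since $\Phi(Y)$ is their midpoint, $\Phi$ is optimal both in mean square and in the worst case for each measurement.

**Theorem 3.2** (Constant error bars are asymptotically optimal). *Assume the hypotheses and the event of Theorem 3.1, and consider (3.3) with $0<\beta\le1$.*

*(i) Every interval extension of $\Phi$ satisfies $\mathcal R_i\ge\mathcal R_i^{\rm const}-P^{-1/2}$ for every pixel $i$.*

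*(ii) For every error bar $f$ of such an extension and every $s>0$,*
$$\mathbb P\big(f(Y)<2s\mid T>1\big)+\mathbb P\big(f(Y)\ge s\mid T<0\big)\ge1-P^{-1/2}.$$

*(iii) Among all measurable pairs with $\underline\phi\le\Phi\le\overline\phi$, each $\mathcal R_i$ is minimised by the $1$-Lipschitz error bars*
$$f_i^\pm(y)=\sigma\big(|\nu_i|\langle u,y-y_*\rangle-\beta\big).$$
*If $\nu_i\ne0$, the minimum lies below $\mathcal R_i^{\rm const}$ by a positive amount depending only on $|\nu_i|$ and $\beta$.*

**3.3. Consequences of the main theorems.** In the setting of Theorem 3.2 we obtain the following.

1. *(Every algorithm fails.)* The bounds hold for all interval extensions at once. They therefore apply to the output of any training procedure for interval weights, deterministic or randomised, on any exact training set.
2. *(Failure is typical.)* Take $\nu_i\neq0$ and $s=|\nu_i|/2$ in (ii). On the first event, the interval for pixel $i$ misses one of the two candidates. On the second, it reports substantial uncertainty about a signal that is known exactly. One of these failures occurs on a fixed positive fraction of fresh measurements.
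3. *(The relaxation changes the problem.)* The pair in (iii) consists of ReLU networks of the same depth as $\Phi$, so it satisfies the pointwise constraint of [8]. The optimal values under the constraints of [8] and of [14] differ by a gap that does not vanish as $m\to\infty$.
4. *(The parametrisation matters.)* If $u\ge0$, adding one inactive neuron per layer leaves the function $\Phi$ unchanged and makes the exact error bars available on non-negative measurements. For $L=1$ and $u\perp y_*$, exponential width also removes the barrier. See Appendix A.

**Remark 3.3** (Scope). The results are asymptotic, and we do not claim that $\gamma$ is optimal. Networks whose hidden layers change substantially in training are covered only if they satisfy the hypotheses of Theorem 5.4. In particular, there is no conflict with the experiments on convolutional networks in [12, 14]. Since our feasible set is smaller than that of [8], our theorems do not imply theirs. For the softplus activation, Appendix B gives a pointwise inequality that needs no assumption on training or width.

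## 4. CONNECTION TO PREVIOUS WORK

*Computational barriers.* The closest work is [8], which continues the study by M. Colbrook, V. Antun and A. Hansen [6] of networks that exist but cannot be computed. Our lower bound does not involve a model of computation.

*Limits of interval arithmetic.* M. Mirman, M. Baader and M. Vechev [13] and Z. Wang et al. [17] prove impossibility and hardness results for propagating intervals of inputs through networks with fixed weights. Here the input is a point and the weights are intervals.

*Uncertainty from perturbed weights.* A. Foong et al. [7] show that mean-field Bayesian ReLU networks with one hidden layer cannot express certain variance profiles. They also show that universality returns with two hidden layers when all parameters are free. B. Coker et al. [5] prove that wide mean-field networks with odd activations ignore the data at the optimum of the variational objective. Our result holds at every fixed depth and for every feasible point, around a given network. The concern that features suited to the mean may not support the variance appears in M. Jordahn et al. [11].

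*Random features.* G. Yehudai and O. Shamir [18] show that linear combinations of random features need exponential size or exponentially large coefficients to approximate certain single neurons. Error bars depend non-linearly on the parameters of all layers, and we prove asymptotic independence from $T$. This conclusion is false for signed linear models, since $T$ is an affine function of $Y$.

*Techniques.* Smoothing combined with anti-concentration follows the approach of V. Chernozhukov, D. Chetverikov and K. Kato to Gaussian maxima [3]. Lemma 6.3 is in the spirit of sensitivity bounds for shallow circuits [2]. Sign symmetries of random ReLU networks were used by B. Hanin and M. Nica [9], and near-linearity under small perturbations by P. Bartlett, S. Bubeck and Y. Cherapanamjeri [1]. We prove the versions that we need.

## 5. MATHEMATICAL PRELIMINARIES

**5.1. Error bars as monotone expressions.** We treat the pre-activations as free variables $\zeta\in\mathbb R^V$, and write $p=(y,\zeta)$ with $y\ge0$.

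**Definition 5.1.** An *expression of level $0$* is a non-negative linear combination of $1,y_1,\dots,y_m$. An *expression of level $k\ge1$* is a formal sum of an expression of level $0$ and at most $3|V_k|$ *terms*, each of one of the forms
$$c\,\sigma(\zeta_v),\qquad\min\{c\,\sigma(\zeta_v),\,cd\},\qquad\min\{c\,\sigma(\zeta_v+d),\,cd\}.\tag{5.1}$$
Here $c>0$, $v\in V_k$, and $d$ is a non-empty expression of level $k-1$. The *empty* expression has no terms and has zero as its level-$0$ part.

The product $cd$ is again an expression of level $k-1$. It is obtained by multiplying the level-$0$ part of $d$, and the constant in each term of $d$, by $c$.

**Lemma 5.2.** *For every error bar $f$ and every $s>0$, there is an expression $F$ of level $L$ such that $f(y)/s=F(Z(y))$ for all $y\ge0$.*

*Proof.* Suppose that neuron $v$ receives the interval $[z_v-d^-,z_v+d^+]$. It returns $[h-g^-,h+g^+]\subset[0,\infty)$, where
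$$h=\sigma(z_v),\qquad g^-=\min\{\sigma(z_v),d^-\},\qquad g^+=\min\{\sigma(z_v+d^+),d^+\}.$$
Multiply this by a weight interval $[\underline w,\overline w]\ni w$. The distances from $wh$ to the upper and lower endpoints of the product are
$$(\overline w-w)h+\sigma(\overline w)g^++\sigma(-\overline w)g^-\quad\text{and}\quad(w-\underline w)h+\sigma(\underline w)g^-+\sigma(-\underline w)g^+.\tag{5.2}$$
The same formulas apply to an input $h=y_j$, with $g^\pm=0$. Bias intervals add non-negative constants. All coefficients in (5.2) are non-negative, so the claim follows by induction over the layers, omitting terms with $c=0$ or with empty $d$. □

**5.2. Steerable networks.** In this subsection and in §§6.1–6.3, $\mu$ is any Borel probability measure on $\mathbb R^m$, $P\ge4^{L+1}$ is any number, and
$$\delta=P^{-2^{L+4}}.$$
The next definition says that any one neuron can be raised, with little effect on the rest of the state, by a plausible change of the measurement.

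**Definition 5.3.** A network is *$P$-steerable* on a Borel set $E\subset[1,\infty)^m$ if the following hold.

(i) $z_v(y)\ge-P$ for all $y\in E$ and $v\in V$.

(ii) For each $v\in V$ and $t\in[0,1/P]$, there is a Borel map $\Psi:E\to\mathbb R^m$ such that
$$\|Z(\Psi(y))-Z(y)-te_v\|_\infty\le\delta\quad\text{for all }y\in E,$$
and $\mu(\Psi^{-1}(B))\le2\mu(B)$ for every Borel set $B$.

We can now state the deterministic form of the main theorem.

**Theorem 5.4.** *Let $\Phi$ be $P$-steerable on $E$, with at most $e^P$ neurons in each hidden layer. For every error bar $f$ of every interval extension of $\Phi$, and every $s>0$,*
$$\int_E\ \sup_{y':\,\|Z(y')-Z(y)\|_\infty\le\delta}\big|\Theta(f(y')/s)-\Theta(f(y)/s)\big|\,d\mu(y)\le\frac3P.$$

## 6. PROOFS OF THE MAIN RESULTS

**6.1. Preliminary results for the proof of Theorem 5.4.** For $0\le k\le L$, put
$$\lambda_k=P^{7\cdot2^{L-k}},\quad\Lambda_k=\prod_{j=k+1}^L\lambda_j=\frac{\lambda_k}{P^7},\quad\tau_k=\frac{P^2}{\lambda_k},\quad\rho_k=\frac{P^4}{\lambda_k},\quad R_k=\exp(2\cdot4^{L-k}P).$$
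Since $P\ge4^{L+1}\ge16L$, we have
$$\delta\le\lambda_0^{-2},\qquad\rho_k\le1\le R_k\rho_k,\qquad R_{k-1}=R_k^4,\qquad e^{2P}\le R_k\le e^{P^2}.\tag{6.1}$$
Let $\rho=\sum_{k=1}^L\rho_k\sum_{v\in V_k}e_v$. We work on the convex set
$$\mathcal D=\{(y,\zeta):\ y_j\ge1/2\text{ for all }j,\ \ \zeta_v\ge-2P\text{ for all }v\}.$$

In layer $k$ we replace $\sigma$ by $\sigma_k(x)=\tau_k\log(1+e^{x/\tau_k})$. This function is increasing and $1$-Lipschitz, and
$$\sigma(x)\le\sigma_k(x),\qquad\sigma_k(x-\rho_k)\le\sigma(x)+\sigma_k(-\rho_k)\le\sigma(x)+e^{-P^2}.\tag{6.2}$$
For both $\psi=\sigma_k$ and $\psi=\sigma_k'$, differentiation gives $0\le\psi'/\psi\le1/\tau_k$ and $x\psi'(x)/\psi(x)\le1$. If $\zeta\ge-2P$ and $x=\zeta+d$ with $d>0$, then $d\le x+2P$. As $1+2P/\tau_k\le\lambda_k/2$, it follows that
$$0\le\frac{\partial\log\psi(\zeta+d)}{\partial\zeta}\le\frac{\lambda_k}2,\qquad0\le\frac{\partial\log\psi(\zeta+d)}{\partial\log d}\le\frac{\lambda_k}2.\tag{6.3}$$

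We also use the smooth minimum $a\wedge_rb=(a^{-r}+b^{-r})^{-1/r}$ of $a,b>0$, with $r=\lambda_0$. It is increasing and homogeneous of degree one, and
$$e^{-1/r}\min\{a,b\}\le a\wedge_rb\le\min\{a,b\},\qquad\partial_a(a\wedge_rb)=\Big(\frac{a\wedge_rb}{a}\Big)^{r+1}.\tag{6.4}$$

To each expression $F$ we associate a function $\widetilde F$, by recursion on the level. The level-$0$ part is unchanged, and the three terms (5.1) become
$$c'\sigma_k(\zeta_v),\qquad\min\{c'\sigma_k(\zeta_v),\widetilde{cd}\},\qquad\min\{c''\sigma_k(\zeta_v+\widetilde d),\widetilde{cd}\},$$
where $c'=\min\{c,R_k^2\}$ and $c''=\max\{c',R_k^{-2}\}$. In $\widetilde{cd}$, the constant $c$ is absorbed into the expression before the recursion is applied. This clipping is what allows arbitrary interval endpoints.

The function $\widehat F$ is defined by the same recursion, with $\wedge_r$ in place of $\min$ throughout. If $F$ is non-empty, then $\widetilde F$ and $\widehat F$ are positive for $y>0$ and non-decreasing in every variable.

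**Lemma 6.1** (Sandwich). *For an expression $F$ of level $k$ and $p\in\mathcal D$,*
$$\min\{F(p),R_k\}\le\widetilde F(p+\rho),\qquad\widetilde F(p-\rho)\le F(p)+R_k^{-1},\qquad\widehat F(p)\le\widetilde F(p)\le e^{1/P}\widehat F(p).$$

*Proof.* We use induction on $k$. At level $0$ the three functions coincide and do not depend on $\zeta$.

*First inequality.* The map $x\mapsto\min\{x,R_k\}$ is subadditive, so it suffices to treat one term. By induction, $\min\{cd(p),R_k\}\le\widetilde{cd}(p+\rho)$. For a term of the third form, it remains to show that
$$\min\{c\,\sigma(\zeta_v+d),R_k\}\le c''\sigma\big(\zeta_v+\rho_k+\min\{d,R_{k-1}\}\big),\qquad d=d(p).$$
If $d\ge R_{k-1}$, the right side is at least $(R_k^4-2P)/R_k^2\ge R_k$. Suppose that $d<R_{k-1}$. The inequality is clear if $c\le c''$ or if $\zeta_v+d\le0$. In the remaining case $c''=R_k^2$, and the right side is at least $R_k^2\rho_k\ge R_k$. The same reasoning gives $\min\{c\sigma(\zeta_v),R_k\}\le c'\sigma(\zeta_v+\rho_k)$, which covers the other two forms.

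*Second inequality.* By induction, (6.1) and (6.2), a modified term of the third form at $p-\rho$ is at most
$$\min\{c''\sigma(\zeta_v+d),cd\}+2R_k^2/R_{k-1},\qquad d=d(p).$$
If $c''\le c$, the minimum is at most the original term. Otherwise $c<R_k^{-2}$. The original term is at least $c(d-2P)$, so the minimum exceeds it by at most $2P/R_k^2$. The other two forms are treated in the same way, using $c'\le c$. The total error is thus at most $3e^P(2P+2)/R_k^2\le R_k^{-1}$.

*Third inequality.* Monotonicity gives $\widehat F\le\widetilde F$. Suppose that $\log(\widetilde d/\widehat d\,)\le\eta$ for all non-empty expressions of level $k-1$. By (6.3) and (6.4), the corresponding bound at level $k$ is $\lambda_k\eta+1/r$. At every level the bound is therefore at most $\sum_{j=1}^L\Lambda_j/r\le L/\lambda_1\le1/P$. □

For the rest of the proof of Theorem 5.4, fix a non-empty expression $F$ of level $L$ and put
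$$G=\widehat F,\qquad H=\Theta\circ G.$$
A function $g\ge0$ is *$\kappa$-regular* if $g(p')\le e^{\kappa\|p-p'\|_\infty}g(p)$ for all $p,p'\in\mathcal D$.

**Lemma 6.2** (Regularity). *The function $G$ is $\lambda_0$-regular. For each $v\in V$, the derivative $\partial_vH=\partial H/\partial\zeta_v$ is non-negative and $\delta^{-1}$-regular.*

*Proof.* Expressions of level $0$ are $2$-regular. Non-negative linear combinations and $\wedge_r$ preserve $\kappa$-regularity. If $g>0$ is $\kappa$-regular with $\kappa\ge1$, then (6.3) shows that $\psi(\zeta_v+g)$ is $\lambda_k\kappa$-regular for $\psi\in\{\sigma_k,\sigma_k'\}$. So is $\psi(\zeta_v)$. Hence $G$, all functions occurring in its construction, and the corresponding values of $\sigma_k'$ are $\kappa_0$-regular, where $\kappa_0=2\Lambda_0\le\lambda_0$.

By the chain rule, $\partial_vG$ is a non-negative linear combination of products. Each product contains at most $L$ factors $\sigma_k'$ and at most $L$ partial derivatives of $\wedge_r$. The latter are $2(r+1)\kappa_0$-regular by (6.4). Thus $\partial_vH=(1+G)^{-2}\partial_vG$ is regular with constant
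$$\big(L(2r+3)+2\big)\kappa_0\le7Lr\kappa_0=14L\lambda_0^2/P^7\le\delta^{-1}.\qquad\square$$

**Lemma 6.3** (Total influence of a layer). *For $p\in\mathcal D$, $t\ge0$ and $1\le k\le L$,*
$$\sum_{v\in V_k}\big(H(p)-H(p-te_v)\big)\le\Lambda_k.$$

*Proof.* For a positive non-decreasing function $g$, let
$$I(g)=\sum_{v\in V_k}\Big(1-\frac{g(p-te_v)}{g(p)}\Big).$$
The value of $I$ on a sum is a convex combination of its values on the non-zero summands. It vanishes on expressions of level $0$. A smoothed term of level $k$ involves only one variable from $V_k$, so $I\le1$ at level $k$.

A smoothed term of level $j>k$ depends on these variables only through $\widehat d$ and $\widehat{cd}$. Suppose that these two quantities are multiplied by $\theta,\theta'\in(0,1]$. By (6.3), the term is multiplied by at least
$$\min\{\theta^{\lambda_j/2},\theta'\}\ge1-\tfrac{\lambda_j}{2}(1-\theta)-(1-\theta').$$
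The bound on $I$ therefore grows by a factor of at most $\lambda_j/2+1\le\lambda_j$ at level $j$. Hence $I(G)\le\Lambda_k$. The claim follows because $\Theta(a)-\Theta(b)\le1-b/a$ for $a\ge b>0$. □

**6.2. Anti-concentration – The key step.** Steering converts the bound on finite differences into a bound on average derivatives. The number of neurons does not enter this estimate.

**Proposition 6.4.** *Under the hypotheses of Theorem 5.4,*
$$\int_E\big[H(Z(y)+\rho)-H(Z(y)-\rho)\big]\,d\mu(y)\le\frac1P.$$

*Proof.* Let $E'$ be the set of $y$ with $y_j\ge1/2$ for all $j$ and $z_w(y)\ge-P-1$ for all $w\in V$. Every map $\Psi$ from Definition 5.3 sends $E$ into $E'$. All points at which $H$ is evaluated below lie in $\mathcal D$.

Fix $\theta\in[-1,1]$, $v\in V_k$ and $t\in[0,1/P]$. For $y\in E$, the points $Z(y)+\theta\rho$ and $Z(\Psi(y))+\theta\rho-te_v$ are within distance $\delta$ in the maximum norm. Lemma 6.2 and the bound $\mu\circ\Psi^{-1}\le2\mu$ give
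$$\int_E\partial_vH(Z(y)+\theta\rho)\,d\mu\le2e\int_{E'}\partial_vH(Z(y)+\theta\rho-te_v)\,d\mu.$$
The average of the right side over $t\in[0,1/P]$ equals
$$2eP\int_{E'}\big[H(Z(y)+\theta\rho)-H(Z(y)+\theta\rho-e_v/P)\big]\,d\mu.$$
Summing over $v\in V_k$ and applying Lemma 6.3, we obtain
$$\sum_{v\in V_k}\int_E\partial_vH(Z(y)+\theta\rho)\,d\mu\le6P\Lambda_k.$$
Now multiply by $\rho_k$, sum over $k$, and integrate over $\theta\in[-1,1]$. The left side becomes the integral in the statement. The right side becomes $12P\sum_{k=1}^L\rho_k\Lambda_k=12L/P^2\le1/P$. □

**6.3. Proof of Theorem 5.4.** Let $F$ be given by Lemma 5.2. If $F$ is empty, there is nothing to prove. Otherwise, let $y\in E$ and $\|p-Z(y)\|_\infty\le\delta$. Then $p$ and $p\pm\rho$ lie in $\mathcal D$, and Lemmas 6.1 and 6.2 give
$$\min\{F(p),R_L\}\le e^{1/P+\lambda_0\delta}\,G(Z(y)+\rho),\qquad G(Z(y)-\rho)\le e^{\lambda_0\delta}\big(F(p)+R_L^{-1}\big).$$
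For $a,x\ge0$, both $\Theta(e^ax)$ and $\Theta(x+a)$ are at most $\Theta(x)+a$. Moreover, $\Theta(x)\le\Theta(\min\{x,R_L\})+R_L^{-1}$. Consequently,
$$H(Z(y)-\rho)-\lambda_0\delta-R_L^{-1}\le\Theta(F(p))\le H(Z(y)+\rho)+P^{-1}+\lambda_0\delta+R_L^{-1}.$$
By (6.1), $2\lambda_0\delta+2R_L^{-1}\le1/P$. The supremum in the theorem is thus at most $H(Z(y)+\rho)-H(Z(y)-\rho)+2/P$. Proposition 6.4 completes the proof. □

**6.4. Random networks are steerable.** We return to the setting of §3.1, where $\delta=m^{-1/4}$. All implicit constants depend only on $L$, and $m$ is sufficiently large.

**Proposition 6.5.** *Under the hypotheses of Theorem 3.1, with probability at least $1-e^{-P}$ there is a set $E$ with $\mu(E)\ge1-1/P$ and the following property. Every admissible network is $P$-steerable on $E$, and satisfies*
$$\|Z(y+tu)-Z(y)\|_\infty\le\delta\quad\text{for all }y\in E,\ |t|\le P.\tag{6.5}$$

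*Proof.* Until Step 4 we write $z$ for $z^{\rm init}$. Besides Gaussian and Hoeffding tail bounds, we use two standard facts [16].

- An $n\times q$ standard Gaussian matrix with $q\le n$ has operator norm at most $3\sqrt n$, except with probability $2e^{-n/2}$.
- Take $q$ independent copies of a centred Gaussian pair $(\xi,\xi')$. For $t\le q$, the average of $\xi\xi'$ is within $C(t\operatorname{Var}\xi\operatorname{Var}\xi'/q)^{1/2}$ of its mean, except with probability $2e^{-t}$.

Fix a point $y$ of the set
$$E_0=\{y:\ \min_jy_j\ge1,\ \|y-y_*\|_2\le2\sqrt m\},$$
which has measure at least $1-1/m$. Steps 1–3 use $O(n^3P)\le e^{4P}$ tail estimates. We choose the constants so that each fails with probability at most $e^{-10P}$.

*Step 1: Steering directions.* We have $\|W^{(1)}\|=O(\sqrt{n/m})$, and $\|W^{(k)}\|=O(1)$ for $2\le k\le L$. Hence
$$z^{(k)}\text{ is }O(\sqrt{n/m})\text{-Lipschitz in the Euclidean norms.}\tag{6.6}$$
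For $w\in V_k$, define $J_k^w=e_w$ and $J_{i-1}^w=\frac12(W^{(i)})^\top J_i^w$ for $i=k,\dots,1$. Put $n_0=m$, and $n_i=n$ for $i\ge1$. Conditionally on the layers above $i$, the coordinate pairs of $(J_{i-1}^v,J_{i-1}^w)$ are independent centred Gaussians. Their covariance is the Gram matrix of $(J_i^v,J_i^w)$ divided by $2n_{i-1}$. Downward induction gives
$$\|J_i^w\|_2=O(1),\qquad\|J_i^w\|_\infty=O(\sqrt{P/n_i})\qquad(0\le i<k),\tag{6.7}$$
as well as $\langle J_{i-1}^v,J_{i-1}^w\rangle=\frac12\langle J_i^v,J_i^w\rangle+O(\sqrt{P/m})$.

Let $v\in V_j$ and $w\in V_k$. At $i=\min\{j,k\}$, the inner product $\langle J_i^v,J_i^w\rangle$ equals $\mathbf 1_{v=w}+O(\sqrt{P/n})$ by (6.7). So the vectors $a_v=2^{j-1}J_0^v$, which do not depend on $y$, satisfy
$$2\langle J_0^w,a_v\rangle=\mathbf 1_{v=w}+O(\sqrt{P/m}).\tag{6.8}$$
Gaussian tail bounds also give
$$\langle J_0^w,u\rangle=O(\sqrt{P/m}),\qquad\langle a_v,y-y_*\rangle=O(\sqrt P),\qquad z_w(y)=O(\sqrt{P\log m}).\tag{6.9}$$
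For the last estimate, condition on the layers below $w$. By (6.6), the conditional variance is $O(\|y\|_2^2/m)=O(\log m)$.

*Step 2: Linearisation.* Let $x=tu$ or $x=ta_v$, where $t\in[-P,P]\cap n^{-1}\mathbb Z$. Put
$$\Delta^i=z^{(i)}(y+x)-z^{(i)}(y),\qquad D^i=|z^{(i)}(y+x)|-|z^{(i)}(y)|,$$
with entrywise absolute values. Since $\sigma(a)=(a+|a|)/2$, we have $\Delta^{i+1}=\frac12W^{(i+1)}(\Delta^i+D^i)$. For $w\in V_k$, this yields
$$z_w(y+x)-z_w(y)=2\langle J_0^w,x\rangle+\sum_{i=1}^{k-1}\langle J_i^w,D^i\rangle.\tag{6.10}$$

*Step 3: The remainder.* Fix $1\le i<k$. Choose independent uniform signs $\varepsilon_\alpha$ for $\alpha\in V_i$, except that $\varepsilon_v=1$ if $x=ta_v$ and $v\in V_i$. Multiply row $\alpha$ of $W^{(i)}$ and column $\alpha$ of $W^{(i+1)}$ by $\varepsilon_\alpha$. This preserves the law of the weights.

For $v\in V_j$, the vector $a_v$ is a fixed multiple of row $v$ of $W^{(j)}\cdots W^{(1)}$, and that row is unchanged. Hence $x$ and $D^i$ are unchanged, while coordinate $\alpha$ of $J_i^w$ is multiplied by $\varepsilon_\alpha$. Hoeffding's inequality for the signs, followed by (6.6) and (6.7), gives
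$$|\langle J_i^w,D^i\rangle|=O\big(\sqrt P\,\|J_i^w\|_\infty\|D^i\|_2\big)=O\big(P\|x\|_2/\sqrt m\big).$$
The possible term with a fixed sign obeys the same bound. Combining this with (6.8)–(6.10), we get
$$\|z(y+tu)-z(y)\|_\infty+\|z(y+ta_v)-z(y)-te_v\|_\infty=O(P^2/\sqrt m).\tag{6.11}$$
By (6.6), this extends from the grid to all $|t|\le P$.

*Step 4: Conclusion.* Let $E$ be the set of $y\in E_0$ for which (6.6)–(6.9) and (6.11) hold. Each $y\in E_0$ lies in $E$ with probability at least $1-e^{-3P}$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-P}$ we have
$$\mu(E)\ge1-1/m-e^{-2P}\ge1-1/P.$$

Passing to an admissible network adds $O(m^{-1/3})$ to (6.11) and to the last estimate in (6.9). This gives Definition 5.3(i). Since $\|tu\|_\infty\le Pm^{-1/3}\le\delta$, it also gives (6.5).

For Definition 5.3(ii), take $\Psi(y)=y+ta_v$. The estimate on the state follows from (6.7) and (6.11). If $\varphi$ is the density of $\mu$, then for $y\in E$ and $0\le t\le1/P$,
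$$\frac{\varphi(y)}{\varphi(y+ta_v)}=\exp\big(t\langle a_v,y-y_*\rangle+t^2\|a_v\|_2^2/2\big)=\exp\big(O(P^{-1/2})\big)\le2.$$
Hence $\mu(\Psi^{-1}(B))\le2\mu(B)$ for every Borel set $B$. □

**6.5. Proofs of Theorems 3.1 and 3.2.**

*Proof of Theorem 3.1.* Take $E$ from Proposition 6.5. By (6.5) and Theorem 5.4, the contribution of $E$ to (3.2) is at most $3/P$. The integrand is at most $1$, so the complement contributes at most $1/P$. □

*Proof of Theorem 3.2.* The vector $Y_0=Y-Tu$ is independent of the standard Gaussian $T$. Since $\mathbb P(|T|>P)\le1/P$, Theorem 3.1 gives
$$\mathbb E\,\big|\Theta(f(Y)/s)-\Theta(f(Y_0)/s)\big|\le5/P.\tag{6.12}$$
Put $Q(a,b)=\frac12\sigma(a-b)^2+\beta b$ and $U=|\nu_i|\sigma(T)$. Averaging over the sign in (3.3) gives
$$\mathcal R_i=\mathbb E\,Q(U,f_i^+(Y))+\mathbb E\,Q(U,f_i^-(Y)).$$

(i) Let $K=\log m$, $U_K=\min\{U,K\}$ and $f_K=\min\{f,K\}$. Then $Q(U,f)\ge Q(U_K,f_K)$. The function $Q(U_K,\cdot)$ is $(1+K)$-Lipschitz on $[0,\infty)$, and $\Theta'\ge(1+K)^{-2}$ on $[0,K]$. Using (6.12) with $s=1$, we obtain
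$$\begin{aligned}\mathbb E\,Q(U,f(Y))&\ge\mathbb E\,Q(U_K,f_K(Y_0))-5(1+K)^3/P\\&\ge\mathbb E\,Q(U,f_K(Y_0))-\mathbb E\big[T^2\mathbf 1_{T>K}\big]-5(1+K)^3/P.\end{aligned}$$
By independence, $\mathbb E\,Q(U,f_K(Y_0))\ge\min_{b\ge0}\mathbb E\,Q(U,b)=\mathcal R_i^{\rm const}/2$. For large $m$, the two errors add up to at most $P^{-1/2}/2$. Summing over $f=f_i^\pm$ proves (i).

(ii) We have $\Theta(1)=1/2$, $\Theta(3/2)=3/5$ and $\Theta(2)=2/3$. By Markov's inequality, the difference in (6.12) is below $1/15$ outside an event of probability $75/P$. Outside that event,
$$f(Y)\ge2s\ \Longrightarrow\ f(Y_0)\ge3s/2\ \Longrightarrow\ f(Y)\ge s.$$
The middle event is independent of $T$. Since $\mathbb P(T>1)>1/7$ and $\mathbb P(T<0)=1/2$, we get
$$\mathbb P(f(Y)\ge2s\mid T>1)\le\mathbb P(f(Y)\ge s\mid T<0)+675/P.$$
This implies (ii) for large $m$.

(iii) The unique minimiser of $Q(a,\cdot)$ on $[0,\infty)$ is $\sigma(a-\beta)$, and $\sigma(U-\beta)=\sigma(|\nu_i|T-\beta)$. If $\nu_i\ne0$, this variable is not almost surely constant. The minimum over constants is attained, so it is strictly larger. Both minima depend only on $|\nu_i|$ and $\beta$. □

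## APPENDIX A. THE HYPOTHESES ON THE NETWORK CANNOT BE DROPPED

**Proposition A.1.** *Consider the problem (3.3).*

*(i) Suppose that $u\ge0$. One can add one neuron to each hidden layer, without changing the function $\Phi$, so that some interval extension satisfies $f_i^\pm(y)=|\nu_i|\sigma(\langle u,y-y_*\rangle)$ for all $i$ and all $y\ge0$.*

*(ii) Suppose that $L=1$, $u\perp y_*$, $n\ge(4m)^m$, and that the hidden layer equals its initialisation. With probability tending to one as $m\to\infty$, some interval extension has error bars within $\|y\|_2/m$ of the functions in (i), for every $y$.*

In both cases, if $|\nu_i|=1$ and $s=1/4$, the two probabilities in Theorem 3.2(ii) tend to zero.

*Proof.* (i) Give the new neurons zero incoming and outgoing weights. Give the first one the bias $-\langle u,y_*\rangle$, and the others the bias $0$. Widen the weight from $y_j$ to the first new neuron to $[0,u_j]$. For $y\ge0$, this neuron returns the interval $[0,\sigma(\langle u,y-y_*\rangle)]$. Widen the weights between consecutive new neurons to $[0,1]$, which passes this interval on unchanged. Finally, widen the weight from the last new neuron to pixel $i$ to $[-|\nu_i|,|\nu_i|]$.

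(ii) The unit sphere is covered by $(3m)^m$ caps of Euclidean radius $1/m$, so each cap has normalised measure at least $(3m)^{-m}$. Except with probability $\exp(-(4/3)^m)$, some row $w$ of $W^{(1)}$ therefore has $w/\|w\|_2$ within $1/m$ of $u$. Widen the weight from this neuron to pixel $i$ by $|\nu_i|/\|w\|_2$ on each side. Then $f_i^\pm(y)=|\nu_i|\sigma(\langle w,y\rangle)/\|w\|_2$, which proves the claim. □

## APPENDIX B. A HARNACK INEQUALITY FOR SOFTPLUS NETWORKS

**Proposition B.1.** *Replace $\sigma$ by $\varsigma(x)=\log(1+e^x)$, and let $f$ be an error bar of any interval extension of any network with $L$ hidden layers. Let $M\ge1$, and let $y,y'\in(0,\infty)^m$ be inputs at which all hidden pre-activations are at least $-M$. Then*
$$f(y')\le\exp\big((M+3)^L\Delta\big)f(y),\qquad\Delta=\max\Big\{\max_j|\log(y_j'/y_j)|,\ \|z(y')-z(y)\|_\infty\Big\}.$$
*The constant $(M+3)^L$ cannot be replaced by a number smaller than $(M/2)^L$.*

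*Proof.* Formula (5.2) remains valid, with $h=\varsigma(\zeta)$ and $g^\pm=\int_0^{d}\varsigma'(\zeta\pm t)\,dt$, where $d=d^\pm$. Both $\log\varsigma$ and $\log\varsigma'$ are $1$-Lipschitz. Changing $\zeta$ by at most $\Delta$ therefore multiplies $h$ and $g^\pm$ by at most $e^\Delta$.

Concavity gives $d\,\partial_dg^-\le g^-$. For $\zeta\ge-M$, integration by parts gives
$$d\,\partial_dg^+-g^+=\int_0^d\frac{t}{1+e^{\zeta+t}}\,\varsigma'(\zeta+t)\,dt\le(M+1)g^+.$$
Suppose that the quantities $d^\pm$ in one layer grow by a factor of at most $e^{\kappa\Delta}$, where $\kappa\ge1$. Then those in the next layer grow by at most $e^{((M+2)\kappa+1)\Delta}\le e^{(M+3)\kappa\Delta}$. Starting from $\kappa=1$ proves the inequality.

For the last assertion, take $m=N=1$, one neuron per layer, zero weights, and hidden biases $-M$. Widen the first weight to $[0,M]$, and the later weights along the chain to $[0,M/\log2]$. The upper deviations satisfy $d_1=My$ and $d_{k+1}=M\varsigma(d_k-M)/\log2$. At $y=1$, the derivative of $\log d_{L+1}$ with respect to $\log y$ equals $(M/(2\log2))^L\ge(M/2)^L$. □

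In particular, a softplus error bar vanishes either at every positive input or at none. So these interval extensions cannot confine the uncertainty to one of several positive training measurements, as is required in [8, Assumption 2.1(ii)].
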